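\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\newP}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Duality Theorem\\
for the Linear Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is a theorem of Kim, Taghvaei and Mehta:
the linear feedback particle filter (FPF), and a two-parameter family
of ensemble Kalman filters containing it, are exact and solve a
bi-objective mean-squared estimation problem. A short, self-contained
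proof is given. The hidden state and the particle are each written as
the same function of the observations plus a residual. Two
applications of the product rule show that the residuals are
independent of the observations and have the same Gaussian law. This
gives exactness, and optimality follows by projection. The argument
needs no optimal control theory, no mean-field equation and no
separate analysis of the second objective. It does not assume the
Kalman-Bucy theorem.
\end{abstract}

\section{Introduction}

The duality between estimation and control goes back to Kalman and
Bucy~\cite{kalman1961}. In its textbook
form~\cite[Chapter 7]{astrom1970}, a backward-time process turns the
search for a minimum variance estimator into a linear quadratic (LQ)
control problem. Kim, Taghvaei and Mehta~\cite{kim2018} carried this
idea over to the linear feedback particle filter
(FPF)~\cite{yang2013}. They ask for a particle whose first two
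conditional moments best estimate a linear function of the state and
its square. Their main result solves this problem explicitly and shows
that the solution is exact, meaning that its conditional law is the
posterior. It has a deterministic and a stochastic
version~\cite[Theorems 1 and 2]{kim2018}.

The proof in~\cite{kim2018} has five parts:
\begin{enumerate}
\item[(a)] The first objective is reduced to an LQ problem, whose
solution is quoted.
\item[(b)] The best linear estimate is identified with the conditional
mean. This is taken from Kalman-Bucy theory.
\item[(c)] The second objective is split into a variance and a squared
bias, and the LQ solution is shown to minimize the variance too.
\item[(d)] The bias is removed with a second backward process.
\item[(e)] The estimator is differentiated to give a mean-field
stochastic differential equation (sde). Equations for its mean and
covariance are derived and compared with the Kalman-Bucy filter.
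\end{enumerate}

The closest later work is the discrete-time version by
Kim~\cite{kim2026}, which keeps (a)--(d) and then infers exactness
from Gaussianity. Exactness alone is proved for related and larger
families of filters in~\cite{taghvaei2016,abedi2019,taghvaei2020}.
Those proofs match moments with the Kalman-Bucy filter, which they
take as known, and they do not treat the bi-objective problem.

The aim here is to prove both theorems of~\cite{kim2018} in full with
less work. The simplification comes from proving exactness first,
directly from the integral formula for the estimator. An exact
estimator is optimal for every objective at once, so nothing remains
to be minimized. Parts (a), (c) and (e) disappear. The appeal to
filtering theory in (b) is replaced by the observation that two
vectors solve the same linear ordinary differential equation (ode).

The ingredients have earlier sources. The dual process is the
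classical one. The orthogonality checked in Step~1 of the proof is the
Wiener-Hopf condition, and the check uses the familiar link between
the Riccati equation and its Hamiltonian system; see~\cite{kalman1961}
for both. The differentiation in Step~2 is the one used for part~(d)
in~\cite{kim2018}, and it is carried out again here. Sampling a
Gaussian posterior by adding an independent copy of the error to the
estimate is known as Matheron's rule; for its role in the static
ensemble Kalman update, see~\cite{mackinlay2025,jorgensen2025}. The
contribution of this paper is to show that these few facts already
give the whole result.

Sec.~\ref{sec:prelim} fixes the model and lists the tools.
Sec.~\ref{sec:duality} recalls the optimization problem. The two
theorems are stated in Sec.~\ref{sec:det} and Sec.~\ref{sec:stoch},
and they are proved together in the Appendix.

\section{Preliminaries and background}
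\label{sec:prelim}

On a fixed interval $[0,T]$, the state $X_t\in\RR^d$ and the
observation $Z_t\in\RR^m$ satisfy
\begin{subequations}\label{eq:model}
\begin{align}
\ud X_t &= A_tX_t\ud t+\ud B_t, & X_0&\sim\clN(m_0,\Sigma_0),
\label{eq:dyn}\\
\ud Z_t &= C_tX_t\ud t+\ud W_t, & Z_0&=0. \label{eq:obs}
\end{align}
\end{subequations}
Here $B$ and $W$ are Wiener processes with covariance rates
$Q_t\succeq0$ and $R_t\succ0$, the three inputs $X_0,B,W$ are
independent, and $\Sigma_0\succ0$. The functions $A,C,Q,R,R^{-1}$ are
bounded and measurable. Solutions of odes are absolutely continuous
and satisfy the equation almost everywhere (a.e.). Set
$\clZ_t:=\sigma(Z_s:s\le t)$.

Let $\Sigma_t$ solve the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top+Q_t-\K_tR_t\K_t^\top
\end{equation}
from $\Sigma_0$, where $\K_t:=\Sigma_tC_t^\top R_t^{-1}$. The solution
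exists on $[0,T]$ and is symmetric positive definite; this standard
fact is verified at the end of the Appendix. No probabilistic meaning
of $\Sigma_t$ is assumed. The definition of the gain is used in the
form
\begin{equation}\label{eq:gain}
\Sigma_tC_t^\top=\K_tR_t .
\end{equation}

Besides the product rule, the isometry for Wiener integrals and
uniqueness for linear odes, the proof uses two facts.

\newP{(A) Gaussian independence} If a random variable and a process
are jointly Gaussian and uncorrelated, then they are independent.

\newP{(B) Projection} If $F,H\in L^2$, $H$ is $\clZ_T$-measurable and
$\hat F:=\E[F|\clZ_T]$, then
\[
\E|H-F|^2=\E|\hat F-F|^2+\E|H-\hat F|^2 .
\]

\section{Duality}
\label{sec:duality}

\subsection{Classical duality}

Fix $a\in\RR^d$. The classical problem is to estimate $a^\top X_T$ in
mean square by
\[
M_T:=b_T^\top m_0+\int_0^Tu_t^\top\ud Z_t ,
\]
with deterministic $b_T\in\RR^d$ and $u\in L^2([0,T];\RR^m)$.

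\subsection{Duality for the particle filter}

Let $(\bar X_0,\bar B,\bar W)$ be an independent copy of $(X_0,B,W)$.
The mean-field estimator of~\cite{kim2018} is
$\bar S_T:=M_T+\bar e$, where
\[
\bar e:=c_T^\top(\bar X_0-m_0)+\int_0^Tv_t^\top\ud\bar B_t
+\int_0^Tw_t^\top\ud\bar W_t .
\]
The vector $c_T\in\RR^d$ and the square-integrable functions $v,w$ are
deterministic. Write $\theta:=(b_T,c_T,u,v,w)$. By construction,
$\bar e$ is independent of $\clZ_T$ and is a centered Gaussian with
variance
\[
\sigma^2(\theta):=c_T^\top\Sigma_0c_T
+\int_0^T\big(v_t^\top Q_tv_t+w_t^\top R_tw_t\big)\ud t .
\]

\subsection{Optimization problem}

For a Borel function $f$ of polynomial growth, put
\[
J_f(\theta):=\E\big|\E[f(\bar S_T)|\clZ_T]-f(a^\top X_T)\big|^2 .
\]
The problem posed in~\cite{kim2018} takes $f(x)=x$ and $f(x)=x^2$:
\begin{equation}\label{eq:problem}
\min_\theta\;\big(J_x(\theta),\,J_{x^2}(\theta)\big).
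\end{equation}
A \emph{solution} is a parameter that minimizes both objectives
simultaneously. Once one exists, the solutions are precisely the
Pareto optimal parameters. The estimator is called \emph{exact} if
\begin{equation}\label{eq:exact}
\E[g(\bar S_T)|\clZ_T]=\E[g(a^\top X_T)|\clZ_T]\quad\text{a.s.}
\end{equation}
for every Borel $g$ with $\E|g(a^\top X_T)|<\infty$.

\section{Deterministic particle filter via duality}
\label{sec:det}

Given real numbers $\gamma_1,\gamma_2$, let $\Phi(t;T)$ and
$\Psi(t;T)$ equal the identity at $t=T$ and solve
\begin{align}
\dot\Phi&=\big(-A_t^\top+C_t^\top\K_t^\top\big)\Phi,\label{eq:Phi}\\
\dot\Psi&=\Big(-A_t^\top+\tfrac{1+\gamma_2^2}{2}C_t^\top\K_t^\top
-\tfrac{1-\gamma_1^2}{2}\Sigma_t^{-1}Q_t\Big)\Psi.\label{eq:Psi}
\end{align}
The deterministic filter uses no simulated noise and corresponds to
$\gamma_1=\gamma_2=0$.

\medskip
\begin{theorem}\label{thm:det}
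\emph{(Theorem 1 in~\cite{kim2018})}
Let $\gamma_1=\gamma_2=0$, and restrict~\eqref{eq:problem} to $v=0$,
$w=0$. For every $a\in\RR^d$,
\[
b_T=\Phi(0;T)a,\quad c_T=\Psi(0;T)a,\quad u_t=\K_t^\top\Phi(t;T)a
\]
is a solution, and the corresponding estimator
\begin{align*}
\bar S_T=a^\top\Big(&\Phi^\top(0;T)m_0+\Psi^\top(0;T)(\bar X_0-m_0)\\
&+\int_0^T\Phi^\top(t;T)\K_t\ud Z_t\Big)
\end{align*}
is exact. The optimal $c_T$ is determined up to sign if $d=1$. There
are infinitely many optimal $c_T$ if $d>1$ and $a\ne0$.
\end{theorem}

\medskip
\begin{remark}
The condition $a\neq0$ is implicit in~\cite{kim2018}. For $a=0$, the
only optimal choice is $c_T=0$.
\end{remark}

\section{Stochastic particle filter via duality}
\label{sec:stoch}

The next theorem allows noise. Its first assertion is Theorem~2
in~\cite{kim2018}. The description of all solutions comes with the
proof and gives the uniqueness claims above.

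\medskip
\begin{theorem}\label{thm:stoch}
For all $a\in\RR^d$ and $\gamma_1,\gamma_2\in\RR$, the parameter
$\theta^*$ with entries
\begin{align*}
b_T^*&=\Phi(0;T)a, & u_t^*&=\K_t^\top\Phi(t;T)a,\\
c_T^*&=\Psi(0;T)a, & v_t^*&=\gamma_1\Psi(t;T)a,\\
&& w_t^*&=\gamma_2\K_t^\top\Psi(t;T)a
\end{align*}
solves~\eqref{eq:problem}, and the corresponding estimator
\begin{align}
\bar S_T=a^\top\Big(&\Phi^\top(0;T)m_0+\Psi^\top(0;T)(\bar X_0-m_0)
\nonumber\\
&+\int_0^T\Phi^\top(t;T)\K_t\ud Z_t\nonumber\\
&+\int_0^T\Psi^\top(t;T)
\big(\gamma_1\ud\bar B_t+\gamma_2\K_t\ud\bar W_t\big)\Big)
\label{eq:Sopt}
\end{align}
is exact. Moreover, $\theta$ is a solution if and only if
\begin{equation}\label{eq:all}
u=u^*\text{ a.e.},\quad (b_T-b_T^*)^\top m_0=0,\quad
\sigma^2(\theta)=a^\top\Sigma_Ta .
\end{equation}
Every solution is exact and minimizes every $J_f$.
\end{theorem}

\medskip
The recursive form of~\eqref{eq:Sopt} plays no part in the proof. It
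is included to identify the estimator with the known filters.

\medskip
\begin{proposition}\label{prop:sde}
\emph{(Propositions 2 and 3 in~\cite{kim2018})}
The estimator~\eqref{eq:Sopt} equals $a^\top\bar X_T$, where $\bar X$
starts from $\bar X_0$ and solves
\begin{align*}
\ud\bar X_t={}&A_t\bar X_t\ud t+\gamma_1\ud\bar B_t
+\gamma_2\K_t\ud\bar W_t\\
&+\tfrac{1-\gamma_1^2}{2}Q_t\Sigma_t^{-1}(\bar X_t-\bar m_t)\ud t\\
&+\K_t\Big(\ud Z_t-C_t
\tfrac{(1+\gamma_2^2)\bar X_t+(1-\gamma_2^2)\bar m_t}{2}\ud t\Big)
\end{align*}
with $\bar m_t=\E[\bar X_t|\clZ_t]$. This sde has a unique strong
solution with $\sup_{t\le T}\E|\bar X_t|<\infty$.
\end{proposition}

\medskip
\begin{remark}
As noted in~\cite{kim2018}, the values $(\gamma_1,\gamma_2)=(0,0)$,
$(1,0)$ and $(1,1)$ give the deterministic FPF, the stochastic FPF and
the ensemble Kalman filter with perturbed observations. The proofs
below hold unchanged when $\gamma_1,\gamma_2$ are bounded measurable
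functions of time.
\end{remark}

\medskip
\begin{remark}
The idea of the proof is that the hidden state has the same form as a
particle. Take $(\gamma_1,\gamma_2)=(1,-1)$, so that $\Psi=\Phi$, and
drive~\eqref{eq:Sopt} with the true inputs $(X_0,B,W)$ in place of
their copies. By~\eqref{eq:split} below, the result is $a^\top X_T$
itself.
\end{remark}

\section{Conclusion and directions for future work}

Both theorems of~\cite{kim2018} follow from two consequences of the
DRE, namely~\eqref{eq:id1} and~\eqref{eq:id2} below. The first makes
the estimation error independent of the observations. The second gives
the simulated residual the variance of that error.

The finite-particle and nonlinear questions raised in~\cite{kim2018}
are not addressed here. The passage from exactness to optimality uses
only fact~(B), so it is available for nonlinear models. The
independence of the error generally fails for such models, and a
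substitute for it would be needed.

\appendix

\subsection{Proof of Theorems 1 and 2}

Set $y_t:=\Phi(t;T)a$ and $\xi_t:=\Psi(t;T)a$. Let $\hat S_T$ be the
value of $M_T$ at $\theta^*$:
\[
\hat S_T:=y_0^\top m_0+\int_0^T(u_t^*)^\top\ud Z_t,
\qquad u_t^*=\K_t^\top y_t .
\]
Step~1 treats the residual of the state, Step~2 treats that of the
particle, and Step~3 compares them. Time subscripts are dropped inside
computations.

\newP{Step 1} By~\eqref{eq:Phi}, $\dot y=-A^\top y+C^\top u^*$.
Together with~\eqref{eq:model}, this gives
$\ud(y^\top X)=(u^*)^\top(\ud Z-\ud W)+y^\top\ud B$. Integrating,
\begin{equation}\label{eq:split}
a^\top X_T=\hat S_T+e,
\end{equation}
where
\[
e:=y_0^\top(X_0-m_0)+\int_0^Ty^\top\ud B-\int_0^T(u^*)^\top\ud W .
\]
The variable $e$ is centered, $\E[eX_0]=\Sigma_0y_0$, and
\[
\E[eB_t]=\int_0^tQy\ud s,\qquad \E[eW_t]=-\int_0^tRu^*\ud s .
\]
Multiply the integral form of~\eqref{eq:dyn} by $e$ and take
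expectations. The vector $x_t:=\E[eX_t]$ then satisfies
\[
\dot x=Ax+Qy,\qquad x_0=\Sigma_0y_0 .
\]
So does $\Sigma_ty_t$, because~\eqref{eq:DRE}, \eqref{eq:gain}
and~\eqref{eq:Phi} give
\begin{align}
\frac{\ud}{\ud t}(\Sigma y)
&=\dot\Sigma y+\big(-\Sigma A^\top+\K R\K^\top\big)y\nonumber\\
&=A(\Sigma y)+Qy. \label{eq:id1}
\end{align}
Hence $x_t=\Sigma_ty_t$. Now~\eqref{eq:obs} and~\eqref{eq:gain} yield
\[
\E[eZ_t]=\int_0^t\big(C\Sigma-R\K^\top\big)y\ud s=0,\qquad t\le T .
\]
Both $e$ and $Z$ are affine in $(X_0,B,W)$, so they are jointly
Gaussian. By~(A), $e$ is independent of $\clZ_T$. In particular
$\E[e\hat S_T]=0$, and therefore
\[
\E[e^2]=\E[e\,a^\top X_T]=a^\top x_T=a^\top\Sigma_Ta .
\]

\newP{Step 2} Substitute~\eqref{eq:DRE} and~\eqref{eq:Psi} into
$\xi^\top\dot\Sigma\xi+2\xi^\top\Sigma\dot\xi$ and
use~\eqref{eq:gain}. The terms containing $A$ cancel, leaving
\begin{align}
\frac{\ud}{\ud t}(\xi^\top\Sigma\xi)
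={}&\xi^\top\big(Q-\K R\K^\top\big)\xi\nonumber\\
&+\xi^\top\big((1+\gamma_2^2)\K R\K^\top-(1-\gamma_1^2)Q\big)\xi
\nonumber\\
={}&(v^*)^\top Qv^*+(w^*)^\top Rw^* . \label{eq:id2}
\end{align}
Since $\xi_0=c_T^*$ and $\xi_T=a$, integration gives
$\sigma^2(\theta^*)=a^\top\Sigma_Ta$. Thus $\theta^*$
satisfies~\eqref{eq:all}.

\newP{Step 3} Let $\theta$ be any parameter
satisfying~\eqref{eq:all}. Then
\[
a^\top X_T=\hat S_T+e,\qquad \bar S_T=\hat S_T+\bar e .
\]
Here $\hat S_T$ is $\clZ_T$-measurable, while each of $e$ and $\bar e$
is independent of $\clZ_T$ with law $\nu:=\clN(0,a^\top\Sigma_Ta)$.
Both sides of~\eqref{eq:exact} therefore equal
$\int g(\hat S_T+r)\,\nu(\mathrm{d}r)$, and the estimator is exact.
By~(B) with $F=f(a^\top X_T)$, an exact estimator minimizes every
$J_f$. This proves that $\theta$, and in particular $\theta^*$, is a
solution.

\newP{Uniqueness} Conversely, let $\theta$ be a solution. The lower
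bound in~(B) is attained by $\theta^*$, so $\theta$ attains it too for
$f(x)=x$ and $f(x)=x^2$. The first two conditional moments of
$\bar S_T$ and $a^\top X_T$ then agree almost surely:
\[
M_T=\hat S_T,\qquad
M_T^2+\sigma^2(\theta)=\hat S_T^2+a^\top\Sigma_Ta .
\]
Hence $\sigma^2(\theta)=a^\top\Sigma_Ta$. Given the path $X$, the
variable $M_T-\hat S_T$ has variance
$\int_0^T(u-u^*)^\top R(u-u^*)\ud t$. It follows that $u=u^*$ a.e.,
and then that $(b_T-b_T^*)^\top m_0=0$. This is~\eqref{eq:all}, and
Theorem~\ref{thm:stoch} is proved.

For Theorem~\ref{thm:det}, take $\gamma_1=\gamma_2=0$. Then $v^*=0$
and $w^*=0$, so the restriction does not change the optimal values.
By~\eqref{eq:all}, the optimal vectors $c_T$ are those with
\[
c_T^\top\Sigma_0c_T=a^\top\Sigma_Ta .
\]
This set is $\{\pm c_T^*\}$ if $d=1$. It is a nondegenerate ellipsoid
if $d>1$ and $a\neq0$. \done

\subsection{Proof of Proposition 1}

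Write~\eqref{eq:Psi} as $\dot\Psi=-G_t^\top\Psi$. Let $m_t$ and
$\eta_t$ start from $m_0$ and $\bar X_0-m_0$ and solve the linear sdes
\begin{align*}
\ud m&=(A-\K C)m\ud t+\K\ud Z,\\
\ud\eta&=G\eta\ud t+\gamma_1\ud\bar B+\gamma_2\K\ud\bar W .
\end{align*}
The product rule gives $\ud(y^\top m)=(u^*)^\top\ud Z$ and
$\ud(\xi^\top\eta)=(v^*)^\top\ud\bar B+(w^*)^\top\ud\bar W$. Hence
$\bar X:=m+\eta$ satisfies $a^\top\bar X_T=\bar S_T$. Since $\eta$ is
centered and independent of $Z$, we have $\bar m_t=m_t$. Adding the
two equations gives the stated sde. The difference $D$ of two
solutions satisfies $\E|D_t|\le L\int_0^t\E|D_s|\ud s$ for a constant
$L$, so it vanishes by Gronwall's inequality. \done

\subsection{Existence and positivity for the DRE}

The DRE has a unique local solution, which is symmetric. For
$\gamma_1=\gamma_2=1$, the computation~\eqref{eq:id2} does not involve
$\Sigma^{-1}$. Applied with any terminal time $\tau$ in the interval
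of existence, it gives
\[
\Sigma_\tau\succeq\Phi^\top(0;\tau)\,\Sigma_0\,\Phi(0;\tau)\succ0 .
\]
Consequently $\frac{\ud}{\ud t}\tr\Sigma\le2\|A\|\tr\Sigma+\tr Q$, and
Gronwall's inequality rules out blow-up on $[0,T]$. \done

\end{document}
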